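# An adaptive projection and contraction method for hypomonotone variational inequalities: the cost of the minimum-norm solution under the Minty condition and an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue, Song and Wang proved that a projection and contraction method converges strongly to the minimum-norm solution $x^*$ of a variational inequality in a Hilbert space. They assume that the mapping is $L$-Lipschitz continuous and satisfies a Minty condition and a weak semicontinuity condition. We give a modified method that converges strongly under weaker conditions, with an explicit error estimate. Let $\sigma\in[0,L]$ be the hypomonotonicity constant of the mapping. Under the Minty condition and an error bound with constant $\kappa$, the method started at the origin comes within $\varepsilon$ of $x^*$ after $O\big((1+L\kappa+L\sigma\kappa^2)\|x^*\|^2/\varepsilon^2\big)$ evaluations. This count assumes an initial trial step of at least $1/L$ and omits a logarithmic start-up cost. The method is given none of $L$, $\sigma$, $\kappa$, $\|x^*\|$, $\varepsilon$. For infinite-dimensional spaces, $L\kappa\ge154$ and $\varepsilon\le\|x^*\|/8$, we prove a matching lower bound for all deterministic methods and every $\sigma\in[0,L]$. Hölder error bounds and the cost of reducing the residual are also treated.

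**Keywords:** variational inequality; projection and contraction method; minimum-norm solution; hypomonotone mapping; oracle complexity

**Mathematics Subject Classification:** 47H05, 47J20, 65K15, 90C60

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $F:H\to H$. We study the variational inequality problem (VIP) of finding $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C,\tag{1.1}$$
and write $S$ for its solution set.

Korpelevich's extragradient method [1] projects onto $C$ twice per step. He's projection and contraction method [2] and Tseng's method [3] project once and then use the direction
$$d(w,z)=w-z-\lambda(F(w)-F(z)),\qquad z=P_C(w-\lambda F(w)).\tag{1.2}$$
In 2025, Xue, Song and Wang [4] combined (1.2) with an average of golden ratio type and Halpern's anchoring [5]:
$$\begin{cases}y_n=\frac{\phi_n-1}{\phi_n}x_n+\frac1{\phi_n}y_{n-1},\qquad w_n=(1-\psi_n)y_n,\\ \bar y_n=P_C(w_n-\lambda_nF(w_n)),\\ x_{n+1}=w_n-\beta_nd(w_n,\bar y_n).\end{cases}\tag{1.3}$$
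Here $\lambda_n$ comes from a line search, $\beta_n$ is prescribed, $\psi_n\to0$ and $\sum\psi_n=\infty$. Their main result [4, Theorem 3.1] states that $x_n\to P_S(0)$ under the following conditions:

(A1) $S\ne\emptyset$.

(A2) $\langle F(y),y-z\rangle\ge0$ whenever $z\in S$ and $y\in C$.

(A3) $F$ is $L$-Lipschitz continuous.

(A4) If $\{u_j\}\subset C$ and $u_j\rightharpoonup u$, then $\langle F(u),u-y\rangle\le\limsup_j\langle F(u_j),u_j-y\rangle$ for each $y\in C$.

That theorem gives no rate. Rates for the distance to $P_S(0)$ are usually derived from an error bound such as
$$\operatorname{dist}(z,S)\le\kappa\,r(z),\tag{1.4}$$
where $r$ is the residual defined in Section 2. For best approximation problems, Pang [6] proved that Haugazeau's method has error $O(n^{-1/2})$ under a linear error bound. He also gave a lower bound within a class of projection methods. Barros et al. [7] recently obtained norm rates for Halpern iterations under Hölder error bounds. Arguments of this kind measure the progress of one short step at a time. For steps of size $1/L$ they lead to a cost of order $(L\kappa)^2R^2/\varepsilon^2$ for accuracy $\varepsilon$, where $R=\|P_S(0)\|$.

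More is known for monotone $F$. Regularized extragradient methods have rates for gap functions of the selection problem [8, 9], and anchored methods reduce the residual at the rate $O(1/n)$; see [10–13].

Between the two settings lie the $\sigma$-hypomonotone mappings, those for which $F+\sigma I$ is monotone. Every $L$-Lipschitz mapping qualifies with $\sigma=L$. The constant can be far smaller, for example for a weakly convex–weakly concave game with strong bilinear coupling. For this class, under a Minty condition, Liu et al. [14] find an $\varepsilon$-stationary point at a cost of order $\varepsilon^{-2}$ up to a logarithmic factor. Their method takes $\sigma$ as an input and does not select a particular solution.

This raises two questions. How does the cost of computing $P_S(0)$ depend on $\sigma$? Can the best cost be attained without knowing $\sigma$ or the error bound? We answer both up to absolute constants. Apart from a logarithmic start-up cost, and for an initial trial step of at least $1/L$, the results are as follows.

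1. A modification of (1.3) converges strongly under conditions weaker than (A1)–(A4), with an explicit estimate (Theorem 3.1).
2. Under (A1)–(A3) and (1.4), with $L\kappa\ge1$, the method started at $0$ needs
$$O\big(L\kappa(1+\sigma\kappa)R^2/\varepsilon^2\big)\tag{1.5}$$
evaluations of $F$ (Corollary 3.1). This improves $(L\kappa)^2R^2/\varepsilon^2$ by a factor of order $\min\{L/\sigma,L\kappa\}$.
3. If $\dim H=\infty$, $L\kappa\ge154$ and $\varepsilon\le R/8$, then no deterministic method improves on (1.5), for any $\sigma\in[0,L]$ (Theorem 4.1).
4. Under (A1)–(A3) alone, the same method started at $0$ finds a point with residual at most $\varepsilon$ in $O(1+LR/\varepsilon+L\sigma R^2/\varepsilon^2)$ evaluations. This is also optimal among deterministic methods when $\dim H=\infty$ (Theorems 3.2 and 4.2).

The main contribution is the sharp joint dependence on $L$, $\sigma$ and $\kappa$, attained by a single method that is told none of them. We are not aware of an earlier upper or lower bound of the form (1.5) in the range $0<\sigma\ll L$.

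## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $c^+=\max\{c,0\}$. For $x,y\in H$ and $\psi\in\mathbb R$,
$$\|(1-\psi)x-y\|^2=(1-\psi)\|x-y\|^2+\psi\|y\|^2-\psi(1-\psi)\|x\|^2.\tag{2.1}$$

**Definition 2.1.** (i) $F$ is *$\sigma$-hypomonotone* on $C$ if $\langle F(x)-F(y),x-y\rangle\ge-\sigma\|x-y\|^2$ for all $x,y\in C$. For $\sigma=0$ it is *monotone*.

(ii) A point $z\in C$ is a *Minty solution* if $\langle F(y),y-z\rangle\ge0$ for all $y\in C$.

(iii) The *normal cone* and the *residual* at $z\in C$ are
$$N_C(z)=\{v:\langle v,y-z\rangle\le0\ \ \forall y\in C\},\qquad r(z)=\operatorname{dist}\big(0,F(z)+N_C(z)\big).$$

Thus $z\in S$ if and only if $r(z)=0$, and
$$\langle F(z),z-y\rangle\le r(z)\|z-y\|,\quad\forall y,z\in C.\tag{2.2}$$

**Lemma 2.1.** [15] *One has $z=P_C(x)$ if and only if $z\in C$ and $x-z\in N_C(z)$. The mappings $P_C$ and $I-P_C$ are monotone and nonexpansive, and $N_C$ is monotone.*

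**Lemma 2.2.** *If $F$ is continuous, the Minty solutions form a closed convex subset of $S$.*

*Proof.* The set is the intersection of $C$ with closed half-spaces. If $z$ belongs to it and $y\in C$, then $\langle F(z+\tau(y-z)),y-z\rangle\ge0$ for $\tau\in(0,1]$. Let $\tau\to0$. ∎

## 3. Main result

We use the following conditions.

(B1) There is a Minty solution $x^*$. We put $R=\|x^*\|$.

(B2) $F$ is $L$-Lipschitz continuous on $H$ and $\sigma$-hypomonotone on $C$, where $0\le\sigma\le L$.

(B3) $\liminf_j\|z_j\|\ge R$ whenever $\{z_j\}\subset C$ and $r(z_j)\to0$.

**Remark 3.1.** Condition (B2) with $\sigma=L$ is just (A3). Under (B1)–(B3), $x^*$ is a solution of minimum norm. Lemma 3.1 shows that (A1)–(A4) imply (B1)–(B3).

The converse fails. On $C=H=\ell^2$, the mapping $F(x)=(x-x^*)/(1+\|x-x^*\|^4)$ satisfies (B1)–(B3). For $u=x^*+e_1$, $u_j=u+2e_j$ and $y=x^*$, however, (A4) would read $1/2\le5/26$.

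**Algorithm 3.1**

**Initialization.** Choose $x_1\in H$ and $\gamma>0$. Set $\lambda=\gamma$, $T_1=3$ and $n=1$.

**Step 1.** Set $k=0$, $a_0=0$, $z_0=x_n$ and $d_0=0$. Below, $\delta_k=\max_{j\le k}\|d_j\|$.

**Step 2.** Compute
$$a_{k+1}=a_k+\lambda,\qquad y_k=\frac{a_kz_k+\lambda x_n}{a_{k+1}},\qquad w_k=y_k-\frac{\lambda}{a_{k+1}}d_k,\qquad z_{k+1}=P_C(y_k-\lambda F(w_k)).$$
If the inequality
$$\lambda\|F(w_k)-F(z_{k+1})\|\le\tfrac13\|w_k-z_{k+1}\|\tag{3.1}$$
fails, halve $\lambda$ and repeat Step 2. Otherwise set
$$d_{k+1}=\frac{a_{k+1}}{\lambda}\Big[y_k-z_{k+1}-\lambda\big(F(w_k)-F(z_{k+1})\big)\Big].$$

**Step 3.** If
$$\|d_{k+1}\|>\delta_k\quad\text{and}\quad\langle d_{k+1},x_n-z_{k+1}\rangle<\tfrac14\|d_{k+1}\|^2,\tag{3.2}$$
go to Step 5 without changing $k$.

**Step 4.** Increase $k$ by one. If
$$400\cdot\frac{2k}{T_n+k}\,\big(\|x_n\|+2\delta_k\big)\ge\delta_k,\tag{3.3}$$
go to Step 5. Otherwise return to Step 2.

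**Step 5.** Let $v_n$ be the first of $d_0,\dots,d_k$ with norm $\delta_k$. Set $k_n=k$, $\bar z_n=z_k$, $r_n=\delta_k/a_k$ and
$$T_{n+1}=T_n+k_n,\qquad\psi_n=\frac{2k_n}{T_{n+1}},\qquad x_{n+1}=(1-\psi_n)\Big(x_n-\frac14v_n\Big).$$
Increase $n$ by one and go to Step 1, keeping the current $\lambda$.

**Remark 3.2.** The vector $d_1$ is the direction (1.2). As in [4], the relaxation factor in Step 5 is prescribed. The golden ratio average is not used.

Step 2 is the fast extragradient step of Lee and Kim [12], in the constrained form of Cai et al. [13]. The potential $V_k$ in Lemma 3.2 also comes from this line of work [10–13]. Using an approximate proximal step to separate $x_n$ from the solutions goes back to Solodov and Svaiter [16]. Running an accelerated method until its guarantee visibly fails is the principle of Carmon et al. [17] in minimization. What we add is the choice of the longest direction, the test (3.3), and an anchoring weight proportional to the work done.

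**Remark 3.3.** In the estimates we assume $\gamma L\ge1$. This can always be arranged by enlarging $L$. It holds for the smallest Lipschitz constant if $\gamma=\|x-y\|/\|F(x)-F(y)\|$ for some pair with $F(x)\ne F(y)$.

**Lemma 3.1.** (i) *Conditions* (A1)–(A3) *imply* (B1) *with $x^*=P_S(0)$. If* (A4) *also holds, then so does* (B3).

(ii) *If* (B1) *and* (B3) *hold, then for every $t>0$ there is $\kappa\ge0$ such that*
$$R-\|z\|\le t+\kappa\,r(z),\quad\forall z\in C.\tag{3.4}$$

*Proof.* (i) By (A2) and Lemma 2.2, $S$ is the set of Minty solutions and is closed and convex. This gives (B1).

If (B3) fails, there are $z_j\in C$ with $r(z_j)\to0$, $z_j\rightharpoonup z\in C$ and $\|z\|<R$. By (2.2) and (A4), $\langle F(z),z-y\rangle\le0$ for all $y\in C$. Hence $z\in S$, which contradicts $\|z\|<R$.

(ii) Otherwise there are $t>0$ and $z_j\in C$ with $R-\|z_j\|>t+j\,r(z_j)$. Then $r(z_j)\to0$ and $\|z_j\|<R-t$, contrary to (B3). ∎

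The next lemma bounds the effect of nonmonotonicity in terms of the longest direction found so far.

**Lemma 3.2.** *Assume* (B2), *fix $n$, and put $p_k=x_n-z_k$ and $V_k=\frac12\|d_k\|^2-\langle d_k,p_k\rangle$. Then $V_1\le0$. For every $k\ge1$ for which $d_k$ is computed,*
$$\frac{d_k}{a_k}\in F(z_k)+N_C(z_k),\qquad\|p_k\|\le2\delta_k,\qquad V_k\le16\sigma a_k\delta_k^2.\tag{3.5}$$

*Proof.* The inclusion follows from Lemma 2.1. Let $\lambda_k=a_{k+1}-a_k$, $\tau_k=\lambda_k/a_{k+1}$ and $h_k=(y_k-z_{k+1})/\tau_k$. Step 2 gives
$$p_{k+1}=(1-\tau_k)p_k+\tau_kh_k,\qquad h_k-d_k=\frac{w_k-z_{k+1}}{\tau_k},\qquad h_k-d_{k+1}=a_{k+1}\big(F(w_k)-F(z_{k+1})\big).$$
So (3.1) says that
$$\|h_k-d_{k+1}\|\le\tfrac13\|h_k-d_k\|.\tag{3.6}$$
It follows that $\|h_k\|\le\|d_{k+1}\|+\frac13(\|h_k\|+\|d_k\|)$, and hence $\|h_k\|\le2\delta_{k+1}$. Since $p_0=0$, induction gives $\|p_k\|\le2\delta_k$.

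Using $p_{k+1}-h_k=(1-\tau_k)(p_k-h_k)$, we obtain
$$V_{k+1}-V_k=\tfrac12\big(\|d_{k+1}-h_k\|^2-\|d_k-h_k\|^2\big)-\big\langle(1-\tau_k)d_{k+1}-d_k,\;p_k-h_k\big\rangle.\tag{3.7}$$
The first term is nonpositive by (3.6). For $k=0$ the inner product vanishes, so $V_1\le V_0=0$.

For $k\ge1$, put $g_k=d_k/a_k$. Then $(1-\tau_k)d_{k+1}-d_k=a_k(g_{k+1}-g_k)$ and $z_{k+1}-z_k=\tau_k(p_k-h_k)$. By (B2) and the monotonicity of $N_C$, the inner product in (3.7) is at least
$$-\sigma a_k\tau_k\|p_k-h_k\|^2\ge-16\sigma\lambda_k\delta_{k+1}^2.$$
Summing (3.7) proves the last inequality in (3.5). ∎

**Lemma 3.3.** *Assume* (B2) *and $\gamma L\ge1$. Then Algorithm 3.1 is well defined, and the following hold.*

(i) *$1\le k_n\le T_n$, $a_{k_n}\ge k_n/(6L)$ and $r(\bar z_n)\le r_n$.*

(ii) *If the inner loop ends by* (3.2), *then $\sigma a_{k_n}>1/128$.*

(iii) *Computing $x_n$ takes at most $4T_n+2\log_2(6\gamma L)$ evaluations of $F$ and at most half that many projections.*

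*Proof.* Inequality (3.1) holds whenever $\lambda\le1/(3L)$. Therefore $\lambda\ge1/(6L)$ throughout, and there are at most $\log_2(6\gamma L)$ halvings in the whole run.

Since $V_1\le0$, (3.2) cannot occur for $k=0$. The test (3.3) holds as soon as $1600k\ge T_n+k$. Together with (3.5), these facts give (i).

If (3.2) occurs, then $\delta_{k+1}=\|d_{k+1}\|>0$ and $V_{k+1}>\delta_{k+1}^2/4$. By (3.5), $\sigma a_{k+1}>1/64$. As $k\ge1$ and $\lambda$ never increases, $a_{k+1}\le2a_k$. This proves (ii).

In iteration $n$, Step 2 is completed at most $k_n+1\le2k_n$ times. Each attempt uses two evaluations and one projection, which gives (iii). ∎

From now on we write
$$K=5\cdot10^4,\qquad D=\max\{R,\|x_1-x^*\|\},\qquad E_n=\|x_n-x^*\|^2.$$
No attempt is made to optimize the constants.

**Lemma 3.4.** *Assume* (B1), (B2) *and $\gamma L\ge1$. For every $n$ one has $\psi_n\le\frac12$, $E_n\le D^2$ and*
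$$E_{n+1}\le(1-\psi_n)E_n+\psi_n\big(R^2-\|\bar z_n\|^2+\eta_n\big),\tag{3.8}$$
*where one of the following alternatives holds:*
$$\text{(I)}\quad r_n\le\frac{KLD}{T_{n+1}},\quad\eta_n=\frac{KD^2}{T_{n+1}};\qquad\qquad\text{(II)}\quad\sigma>0,\quad\eta_n=-\frac{T_{n+1}r_n^2}{KL\sigma}.$$

*Proof.* Write $k=k_n$, $\delta=\delta_k$, $a=a_k$, $\psi=\psi_n$, $T=T_{n+1}$ and $q=\|x_n\|+2\delta$.

We first claim that, unless the inner loop ends by (3.3) with $k=1$,
$$\psi q\le\delta/200\quad\text{and}\quad\psi\le1/400.\tag{3.9}$$
If the loop ends by (3.2), then (3.3) failed at $k$, so $400\psi q<\delta$. If it ends by (3.3) with $k\ge2$, then (3.3) failed at $k-1$, so $\delta_{k-1}>0$ and
$$\psi\le2\cdot\frac{2(k-1)}{T_n+k-1}<\frac{\delta_{k-1}}{200(\|x_n\|+2\delta_{k-1})}\le\frac{\delta}{200q}.$$
In both cases $q\ge2\delta>0$, and (3.9) follows. In the excluded case, $\psi=2/T\le1/2$.

Put $\bar x=x_n-v_n/4$. If $\delta>0$, then $v_n=d_j$ for an index $1\le j\le k$ with $\|d_j\|>\delta_{j-1}$. This vector did not trigger (3.2), so $\langle v_n,x_n-z_j\rangle\ge\delta^2/4$. By (B1) and (3.5), $\langle v_n,z_j-x^*\rangle\ge0$. Hence
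$$\|\bar x-x^*\|^2\le E_n-\delta^2/16,\tag{3.10}$$
and this is trivial when $\delta=0$. By (2.1),
$$E_{n+1}\le(1-\psi)\Big(E_n-\frac{\delta^2}{16}\Big)+\psi R^2-\psi(1-\psi)\|\bar x\|^2.\tag{3.11}$$
Induction gives $E_n\le D^2$. Thus $\|x_n\|\le2D$, while (3.10) gives $\delta\le4D$. Consequently $q\le10D$.

By (3.5), $\|\bar z_n-\bar x\|\le9\delta/4$, and both $\bar z_n$ and $\bar x$ have norm at most $q$. So $\|\bar z_n\|^2-\|\bar x\|^2\le9q\delta/2$, and (3.11) yields
$$E_{n+1}\le(1-\psi)E_n+\psi\big(R^2-\|\bar z_n\|^2\big)+W,\qquad W=\frac92\psi q\delta+\psi^2q^2-\frac{1-\psi}{16}\delta^2.$$
Whenever (3.9) holds, $W\le-\delta^2/32$. It remains to show that $W\le\psi\eta_n$.

**Case 1.** The loop ends by (3.3). Then $\delta\le800kq/T\le8000kD/T$, and Lemma 3.3(i) gives $r_n=\delta/a\le48000LD/T$. If $k\ge2$, then $W\le0$. If $k=1$, then $\psi=2/T\le1/2$ and
$$W\le\frac92\psi q\delta-\frac{\delta^2}{32}+\psi^2q^2\le163\,\psi^2q^2\le\psi\,\frac{32600D^2}{T}.$$
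So (I) holds.

**Case 2.** The loop ends by (3.2). By Lemma 3.3, $\sigma>0$ and $a^2\ge k/(768L\sigma)$. Since $\delta=ar_n$ and $k=\psi T/2$,
$$W\le-\frac{a^2r_n^2}{32}\le-\psi\,\frac{Tr_n^2}{49152L\sigma}.$$
So (II) holds. ∎

We can now state the main theorem.

**Theorem 3.1.** *Assume* (B1), (B2) *and $\gamma L\ge1$, and let $\{x_n\}$ be generated by Algorithm 3.1. For every pair $t,\kappa\ge0$ satisfying* (3.4) *and every $n$,*
$$\|x_n-x^*\|^2\le2Rt+\frac{4K\,(1+L\kappa+L\sigma\kappa^2)\,D^2}{T_n}.\tag{3.12}$$
*If* (B3) *also holds, then $x_n\to x^*$ strongly. In particular, under* (A1)–(A4), *$x_n\to P_S(0)$ strongly for all $x_1\in H$ and $\gamma>0$.*

*Proof.* By (3.4) and Lemma 3.3(i),
$$R^2-\|\bar z_n\|^2\le2R(R-\|\bar z_n\|)\le2Rt+2D\kappa r_n.$$
In alternative (I) of Lemma 3.4,
$$2D\kappa r_n+\eta_n\le K(1+2L\kappa)D^2/T_{n+1}.$$
In alternative (II), maximizing over $r_n$ gives
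$$2D\kappa r_n+\eta_n\le KL\sigma\kappa^2D^2/T_{n+1}.$$
With $\Gamma=2K(1+L\kappa+L\sigma\kappa^2)D^2$, inequality (3.8) therefore implies
$$E_{n+1}-2Rt\le(1-\psi_n)(E_n-2Rt)+\psi_n\Gamma/T_{n+1}.$$
Moreover,
$$0\le1-\psi_n\le(1-k_n/T_{n+1})^2=(T_n/T_{n+1})^2.\tag{3.13}$$

We have $E_1\le D^2\le2\Gamma/T_1$. If $E_n-2Rt\le2\Gamma/T_n$, then
$$E_{n+1}-2Rt\le\frac{2\Gamma T_n}{T_{n+1}^2}+\frac{2\Gamma k_n}{T_{n+1}^2}=\frac{2\Gamma}{T_{n+1}}.$$
This proves (3.12) by induction.

Under (B3), Lemma 3.1(ii) and $T_n\to\infty$ give $\limsup_nE_n\le2Rt$ for every $t>0$. Hence $x_n\to x^*$. The last assertion follows from Lemma 3.1(i) and Remark 3.3. ∎

**Corollary 3.1.** *Assume* (A1), (A2), (B2) *and $\gamma L\ge1$. Let $x^*=P_S(0)$, $x_1=0$ and $0<\varepsilon\le R$. Suppose that, for some $c>0$ and $\theta\in(0,1]$,*
$$\operatorname{dist}(z,S)\le c\,r(z)^\theta\quad\text{for all }z\in C\text{ with }\|z\|\le R.\tag{3.14}$$
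*Put $\kappa=c^{1/\theta}(\varepsilon^2/(4R))^{1-1/\theta}$, so that $\kappa=c$ when $\theta=1$. After at most*
$$64K(1+L\kappa+L\sigma\kappa^2)\frac{R^2}{\varepsilon^2}+2\log_2(6\gamma L)$$
*evaluations of $F$, the current iterate and all later ones lie within $\varepsilon$ of $x^*$. For fixed $c,\theta,R$, the first term is $O(\varepsilon^{-2}+L\varepsilon^{-2/\theta}+L\sigma\varepsilon^{2-4/\theta})$.*

*Proof.* Let $t=\varepsilon^2/(4R)$. If $c\rho^\theta>t$, then $c\rho^\theta\le\kappa\rho$. Since $R-\|z\|\le\operatorname{dist}(z,S)$, inequality (3.4) follows.

By (3.12), $E_n\le\varepsilon^2$ once $T_n\ge M:=8K(1+L\kappa+L\sigma\kappa^2)R^2/\varepsilon^2$. The first such $n$ has $T_n\le2M$ by Lemma 3.3(i). Now apply Lemma 3.3(iii). ∎

The residual can be estimated without (B3) or an error bound.

**Theorem 3.2.** *Assume* (B1), (B2) *and $\gamma L\ge1$. For $\varepsilon>0$ put $M=3+KLD/\varepsilon+2KL\sigma D^2/\varepsilon^2$. Algorithm 3.1 produces a point $\bar z_n$ with $r(\bar z_n)\le\varepsilon$ within $16M+2\log_2(6\gamma L)$ evaluations of $F$.*

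*Proof.* If $D=0$, then (3.10) gives $r_1=0$. Let $D>0$. Let $n_0$ and $n_1$ be the last indices with $T_{n_0}\le M$ and $T_{n_1}\le2M$.

Suppose that $r_n>\varepsilon$ for all $n_0\le n\le n_1$. For these $n$ we have $T_{n+1}>M$, so (I) is impossible and (II) gives $\eta_n\le-2D^2$. By (3.8),
$$E_{n+1}+D^2\le(1-\psi_n)(E_n+D^2).$$
Then (3.13) gives $D^2\le2D^2(T_{n_0}/T_{n_1+1})^2\le D^2/2$, a contradiction.

Hence $r_n\le\varepsilon$ for some $n\le n_1$. Since $T_{n_1+1}\le4M$, Lemma 3.3 gives the claim. ∎

## 4. Worst-case examples

In this section $\dim H=\infty$ and $C=H$, so that $r(x)=\|F(x)\|$. A *deterministic method with $n$ rounds* evaluates $F$ at finitely many points in each round, chosen from the earlier answers, and finally returns a point $\hat x$. It may know all the constants of the problem. A method using at most $n$ evaluations is a special case.

Let $m>n$ and $X=\mathbb R\times\mathbb R^m$, with points $(s,u)$, where $s$ is coordinate number $0$. Put $X_k=\{(s,u):u_j=0\text{ for }j>k\}$. The following resisting-oracle argument is classical; see [18, 19].

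**Lemma 4.1.** *Let $G:X\to X$ satisfy $G(X_k)\subset X_{k+1}$ for $0\le k<n$, and let $o\in X_0$. For every deterministic method with $n$ rounds there is a linear isometry $U:X\to H$ such that the output for*
$$F(x)=UG(o+U^*x)\tag{4.1}$$
*satisfies $o+U^*\hat x\in X_n$.*

*Proof.* Fix a unit vector $e_0$. Once the points of round $k$ are determined, choose a unit vector $e_k$ orthogonal to $e_0,\dots,e_{k-1}$ and to all points of rounds $1,\dots,k$. For a point $x$ of round $k$, let
$$x'=o+(\langle x,e_0\rangle,\dots,\langle x,e_{k-1}\rangle,0,\dots,0)\in X_{k-1},$$
and answer $\sum_{i\le k}G(x')_ie_i$.

After round $n$, choose orthonormal vectors $e_{n+1},\dots,e_m$ orthogonal to the earlier $e_i$, to all queried points and to $\hat x$. Let $U$ map the standard basis to $e_0,\dots,e_m$. Then $x'=o+U^*x$ for every queried point, so all answers agree with (4.1). Also $o+U^*\hat x\in X_n$. ∎

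The mapping (4.1) inherits the Lipschitz and hypomonotonicity constants of $G$, as well as (A2). If $G$ is continuous, then $F$ maps weakly convergent sequences to strongly convergent ones, so (A4) holds. If the zero set $Z$ of $G$ is nonempty, closed and convex, then
$$\operatorname{dist}(x,S)=\operatorname{dist}(o+U^*x,Z),\qquad P_S(0)=U(P_Z(o)-o).\tag{4.2}$$

Both examples below add a weak nonmonotone term to a monotone chain, as Carmon et al. [19] do for minimization. The constraints in the first example are modeled on the maximum function used in lower bounds for nonsmooth optimization [18]. The difficulty here is to keep (A2) at every solution together with a global error bound.

**Example 4.1.** Let $m=2n$, $t>0$, $\alpha\in(0,1]$ and $\nu\in[0,1]$, with $n\alpha^2\ge1$. Put
$$Q=\{(s,u):s\le t,\ u\ge0\},\qquad Z=\{(s,u)\in Q:u_k\ge\alpha s\text{ for all }k\}.$$
For $x=(s,u)$ define the running minima and their decrements by
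$$\mu_0=\alpha s,\qquad\mu_k=\min\{\mu_{k-1},u_k\},\qquad c_k=\mu_{k-1}-\mu_k.$$
Let $\Pi(\rho,v)$ be the projection of $v$ onto the closed ball of radius $\rho$ about $0$. Let $Y$ be the closed convex cone $\{(\alpha\sum_kw_k,-w):w\ge0\}$. For $a>0$ put
$$\rho_a(s)=(\min\{s-a,4a-s\})^+,\qquad b_a(u)_k=(\min\{u_k,\alpha a-u_k\})^+.$$
With $\tilde u=(u_{n+1},\dots,u_m)$, define
$$G_1(x)=x-P_Q(x),\qquad G_2(x)=\big(\alpha(\mu_0-\mu_m),-c_1,\dots,-c_m\big),$$
$$G_3(x)=\Pi\big(\|\tilde u\|,\,x-P_Z(x)\big),\qquad G_4(x)=\sum_{a\in\{2^j:\,j\in\mathbb Z\}}\Pi\big(\rho_a(s),\,P_Y(0,-b_a(u))\big).$$
At each point at most two terms of the sum are nonzero. Finally, let
$$G=G_1+G_2+\nu(G_3+G_4).$$

**Lemma 4.2.** *The mapping $G$ of Example 4.1 has the following properties.*

(i) *It is $11$-Lipschitz continuous and $8\nu$-hypomonotone.*

(ii) *It vanishes on $Z$, and $\langle G(x),x-z\rangle\ge0$ for all $x\in X$ and $z\in Z$.*

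(iii) *$G(X_k)\subset X_{k+1}$ for $0\le k<n$.*

(iv) *For all $x\in X$,*
$$\operatorname{dist}(x,Z)\le\min\Big\{t+\|G(x)\|,\ \frac{14\|G(x)\|}{\alpha\max\{\alpha,\sqrt\nu\}}\Big\}.$$

*In particular, $Z$ is the zero set of $G$.*

*Proof.* (i) Let $B_k:X\to X$ replace coordinates $0$ and $k$ by their minimum and maximum, respectively. Each $B_k$ is nonexpansive, and so is $B=B_m\circ\cdots\circ B_1$. With $A(s,u)=(\alpha s,u)$ we have $G_2=A(I-B)A$. Hence $G_1+G_2$ is monotone and $3$-Lipschitz continuous.

Next, $\|\Pi(\rho,v)-\Pi(\rho',v')\|\le|\rho-\rho'|+\|v-v'\|$. So $G_3$ is $2$-Lipschitz continuous and each term of $G_4$ is $\sqrt2$-Lipschitz continuous. At most four terms matter for any given pair of points. Thus $G_3+G_4$ is $8$-Lipschitz continuous, and (i) follows.

(ii) The mappings $G_1$ and $G_2$ are monotone and vanish on $Z$, so they have the stated properties. So does $G_3$, since $G_3(x)$ is a nonnegative multiple of $x-P_Z(x)$.

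The projection $P_Y(0,-b)$ is found by minimizing $\alpha^2(\sum_kw_k)^2+\|w-b\|^2$ over $w\ge0$. Therefore
$$b_k=0\ \Longrightarrow\ w_k=0.\tag{4.3}$$
A nonzero term of $G_4(x)$ has $s>a$. By (4.3), it equals $(\alpha\sum_kw_k,-w)$ for some $w\ge0$ supported on indices with $u_k<\alpha a<\alpha s$. No such index exists when $x\in Z$. For $z=(s',u')\in Z$, the inner product of this term with $x-z$ is
$$\sum_kw_k\big[(\alpha s-u_k)+(u_k'-\alpha s')\big]\ge0.$$

(iii) Let $x\in X_k$ with $k<n$. Then $G_1(x)\in X_k$, $G_3(x)=0$, and $G_4(x)\in X_k$ by (4.3). Since $\mu_{k+1}\le0$, we have $c_j=0$ for $j\ge k+2$. So $G_2(x)\in X_{k+1}$.

(iv) Put $f=\|G(x)\|$ and $\Delta=\operatorname{dist}(x,Z)$. All summands of $G(x)$, including the individual terms of $\nu G_4(x)$, lie in the orthant $O=\{s\ge0,\ u\le0\}$. For $G_3$ this follows from $Z-O\subset Z$ and Lemma 2.1. Hence each summand has norm at most $f$.

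In particular, $P_Q(x)=(\min\{s,t\},u^+)$ is within $f$ of $x$. Both $(\min\{s,0\},u^+)$ and $(\min\{s,t\}-(\mu_0-\mu_m)/\alpha,\,u^+)$ belong to $Z$. Since $\alpha(\mu_0-\mu_m)\le f$, we obtain
$$\Delta\le f+\min\{s^+,t\},\qquad\Delta\le f+f/\alpha^2.\tag{4.4}$$
It remains to show that $\Delta\le14f/(\alpha\sqrt\nu)$ when $\nu\ge\alpha^2$.

If $\Delta\le\|\tilde u\|$, then $\|G_3(x)\|=\Delta$, so $\Delta\le f/\nu\le f/(\alpha\sqrt\nu)$.

Otherwise $\|\tilde u\|=\|G_3(x)\|\le f/\nu$. As $n\nu\ge1$, some coordinate satisfies $u_j\le f/(\nu\sqrt n)\le f/\sqrt\nu$. Put $y=\alpha s$. By (4.4), it suffices to prove $y\le13f/\sqrt\nu$. We may therefore assume $y>9f/\sqrt\nu$, so that $\mu_m<y/9$. Let
$$J=\{k:y/9\le u_k\le2y/9\},\qquad \ell=\lceil1/\nu\rceil\le2/\nu.$$

**Case 1.** $|J|<\ell$. Let $k^*$ be the first index with $\mu_{k^*}<y/9$. Consider the indices $k\le k^*$ with $c_k>0$ and $\mu_k\le2y/9$. Their intervals $[\mu_k,\mu_{k-1}]$ cover $[y/9,2y/9]$. Each has $\mu_k=u_k$, so all except $k^*$ belong to $J$. Thus at most $\ell$ of the numbers $c_k$ have sum at least $y/9$. By the Cauchy–Schwarz inequality,
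$$f\ge\frac{y}{9\sqrt\ell}\ge\frac{y\sqrt\nu}{9\sqrt2}.$$

**Case 2.** $|J|\ge\ell$. Choose $a=2^j$ with $3a/2\le s<3a$. Then $\rho_a(s)\ge s/3\ge y/(3\sqrt\nu)$, and $b_a(u)_k\ge y/9$ for $k\in J$.

Let $v\in Y$ correspond to the indicator vector $w$ of $\ell$ indices in $J$. Since $Y$ is a closed convex cone,
$$\|P_Y(0,-b_a(u))\|\ge\frac{\langle(0,-b_a(u)),v\rangle}{\|v\|}\ge\frac{y/9}{\sqrt{1/\ell+\alpha^2}}\ge\frac{y}{9\sqrt{2\nu}}.$$
The corresponding term of $G_4(x)$ therefore has norm at least $y/(9\sqrt{2\nu})$. Again $f\ge y\sqrt\nu/(9\sqrt2)$.

Since $9\sqrt2<13$, both cases give the required inequality. ∎

**Theorem 4.1.** *Let $\dim H=\infty$, $C=H$, $L,R>0$, $0\le\sigma\le L$, $L\kappa\ge154$ and $0<\varepsilon\le R/8$. Consider a deterministic method with at most*
$$10^{-6}\,L\kappa(1+\sigma\kappa)\,R^2/\varepsilon^2$$
*rounds. There is a $\sigma$-hypomonotone mapping $F$ satisfying* (A1)–(A4), *with $\|P_S(0)\|=R$ and*
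$$\operatorname{dist}(x,S)\le\min\Big\{\kappa\|F(x)\|,\ \frac{8\varepsilon^2}{R}+\frac{11}{L}\|F(x)\|\Big\},\quad\forall x\in H,\tag{4.5}$$
*for which the output satisfies $\|\hat x-P_S(0)\|>\varepsilon$.*

*Proof.* Put $\nu=\sigma/L$ and $\chi=154/(L\kappa)\le1$. Let $\alpha=\min\{\sqrt\chi,\chi/\sqrt\nu\}$, with $\alpha=\sqrt\chi$ if $\nu=0$. Then
$$\alpha\max\{\alpha,\sqrt\nu\}\ge\chi,\qquad\frac1{\alpha^2}=\max\Big\{\frac{L\kappa}{154},\frac{L\sigma\kappa^2}{154^2}\Big\}\ge\frac{L\kappa(1+\sigma\kappa)}{154\cdot155}.$$
Set
$$n=\Big\lceil\frac{R^2}{32\alpha^2\varepsilon^2}\Big\rceil,\qquad t=\frac{R}{4n\alpha^2}.$$
The method has at most $n$ rounds, and we may add empty rounds so that it has exactly $n$. Since $\varepsilon\le R/8$, we have $2\le n\alpha^2<R^2/(16\varepsilon^2)$ and $t\le8\varepsilon^2/R\le R$.

Take $G$ from Example 4.1. Put
$$\zeta=\sqrt{R^2-Rt/2}\ge R/2,\qquad o=(t+\zeta,0),\qquad z^*=(t,\alpha t,\dots,\alpha t)\in Z.$$
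Note that $m\alpha^2t=R/2$. For $z=(s,u)\in Z$,
$$\langle o-z^*,z-z^*\rangle=\zeta(s-t)-\alpha t\sum_k(u_k-\alpha t)\le(\zeta-R/2)(s-t)\le0.$$
Hence $z^*=P_Z(o)$, and $\|z^*-o\|^2=\zeta^2+m\alpha^2t^2=R^2$.

Apply Lemma 4.1 to $(L/11)G$. By Lemma 4.2 and (4.2), the resulting mapping $F$ has all the stated properties. The last $n$ coordinates of $o+U^*\hat x$ vanish, so
$$\|\hat x-P_S(0)\|^2\ge\|o+U^*\hat x-z^*\|^2\ge n\alpha^2t^2=\frac{R^2}{16n\alpha^2}>\varepsilon^2.\qquad∎$$

**Remark 4.1.** Theorem 4.1 also shows that Corollary 3.1 is sharp for $\theta<1$, provided that $Lc^{1/\theta}(2R)^{1-1/\theta}\ge154$ and $\varepsilon\le R/8$.

Indeed, put $t_0=16\varepsilon^2/R$ and apply the theorem with $\kappa=c^{1/\theta}t_0^{1-1/\theta}\ge154/L$. Let $\|x\|\le R$ and $\Delta=\operatorname{dist}(x,S)\le2R$.

- If $\Delta\le t_0$, the first bound in (4.5) gives $\Delta^{1/\theta}\le c^{1/\theta}\|F(x)\|$.
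- If $\Delta>t_0$, the second gives $\Delta\le22\|F(x)\|/L$. Hence $\Delta^{1/\theta}\le(2R)^{1/\theta-1}\Delta\le c^{1/\theta}\|F(x)\|$.

So (3.14) holds. This value of $\kappa$ differs from the one in Corollary 3.1 by a factor depending only on $\theta$.

A simpler example gives the lower bound for the residual.

**Example 4.2.** Let $m=n+1$, $y=R/\sqrt m$, $\nu\in[0,\frac12]$ and $b(\xi)=(\min\{\xi,y-\xi\})^+$. With the convention $u_0=y$, define
$$G(s,u)_0=0,\qquad G(s,u)_k=u_k-u_{k-1}-\nu b(u_k),\quad1\le k\le m.$$

**Theorem 4.2.** *Let $\dim H=\infty$, $C=H$, $L,R>0$ and $0\le\sigma\le L$. For every deterministic method with $n$ rounds there is a $\sigma$-hypomonotone mapping $F$ satisfying* (A1)–(A4), *with $\|P_S(0)\|=R$, such that*
$$\|F(\hat x)\|^2\ge\frac{L^2R^2}{18(n+1)^2}+\frac{L\sigma R^2}{36(n+1)}.$$

*Proof.* Take $G$ from Example 4.2 with $\nu=\sigma/(2L)$. Its affine part is $2$-Lipschitz continuous, strictly monotone in $u$, and zero at $u=(y,\dots,y)$. Also $b$ is $1$-Lipschitz continuous and $-b(\xi)(\xi-y)\ge0$. Thus $G$ is $3$-Lipschitz continuous and $\nu$-hypomonotone, has zero set $\mathbb R\times\{(y,\dots,y)\}$, and satisfies (A2). Clearly $G(X_k)\subset X_{k+1}$.

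Apply Lemma 4.1 to $(L/3)G$ with $o=0$. Write $U^*\hat x=(s,u)$, so that $u_m=0$. Let $\Sigma=\sum_k(u_k-u_{k-1})^2\ge y^2/m$. Since $b$ is $1$-Lipschitz continuous,
$$\sum_k(u_k-u_{k-1})b(u_k)\le\sum_k\int_{u_{k-1}}^{u_k}b(\xi)\,d\xi+\frac\Sigma2=-\frac{y^2}4+\frac\Sigma2.$$
Expanding the square gives
$$\|G(s,u)\|^2\ge(1-\nu)\Sigma+\frac{\nu y^2}2\ge\frac{R^2}{2m^2}+\frac{\nu R^2}{2m}.$$
Multiplying by $L^2/9$ proves the claim. ∎

## 5. Conclusions

Algorithm 3.1 keeps the strong convergence established in [4] under weaker conditions and satisfies the estimate (3.12). Under (A1)–(A3) and an error bound, its cost for the minimum-norm solution has order $L\kappa(1+\sigma\kappa)R^2/\varepsilon^2$. In the parameter range of Theorem 4.1 this order is optimal. Nonmonotonicity therefore costs only a constant factor while $\sigma\kappa\le1$, and a factor of order $\sigma\kappa$ beyond that.

The lower bounds concern deterministic methods in infinite dimension and do not exclude faster methods in a fixed small dimension. The absolute constants are large, and the practical performance of the method has not been tested.
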